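# On Delay-Limited Universal Compression of Distributed Identical Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beirami and Fekri proposed to shorten the universal code of a sequence of length $n$ by means of a sequence of length $m$, from an identical source, that is memorized only at the decoder. Their encoder reads the whole sequence before sending. We ask what remains of the gain when each symbol must be decoded within $\Delta\le n$ further symbols, except with total probability $p_e=e^{-L}$. We answer this in two regimes, for memoryless sources on $k=d+1$ letters whose letter probabilities are at least a fixed multiple of $1/k$. For fixed $k$ and $\ln n\ll L\ll\min(m,\Delta)$, the average minimax redundancy is $\frac d2\ln\frac{nL}{\min(m,\Delta)}+O(1)$. For $k\to\infty$ with $\ln n\ll L\ll d$ and $m,\Delta\ge k^{15}$, we determine it to within $o(d)$. The second formula is governed by the reliability function of the infinite-bandwidth Gaussian channel. It shows that even an infinite memory gives no further gain of order $d$ after the first $d\Delta/(4L)$ symbols. In both regimes, a memory shared by the two ends suffers no such loss.

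## I. Introduction

Data often reach a receiver from several senders that cannot coordinate. When the streams are correlated symbol by symbol, the Slepian-Wolf theorem says that the lack of coordination costs nothing in rate [1]. Beirami and Fekri [2] pointed to a different kind of correlation, which arises when the senders are mirrors of one server. The streams are then independent given the source parameter, but each reveals something about that unknown parameter. They argued that a receiver holding $y^m$ from one mirror can remove most of the cost of universality from the code of a sequence $x^n$ sent by another, provided that a small error probability is tolerated. The model was later extended to correlated parameters [3].

The scheme of [2] is a block code, whereas universal compressors usually run on a stream. If both ends hold the memory, this hardly matters: one primes an arithmetic coder with $y^m$, and arithmetic coding needs very little delay [4]. An encoder that has never seen $y^m$ cannot be primed. So how much of a decoder's memory can be used under a delay constraint?

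In this paper, we answer this question for memoryless sources whose letter probabilities are bounded below. We give matching upper and lower bounds in the two regimes stated in the abstract. On a fixed alphabet, memory beyond $\Delta$ symbols is worth only $O(1)$ nats. On a large alphabet, the memory is useful for much longer than $\Delta$ symbols, but it expires at a time that we find exactly.

The closest work on delay concerns symbol-by-symbol correlation. Streaming Slepian-Wolf codes were constructed by Chang, Draper and Sahai [5], and converses were given by Chang and Sahai [6]. There the side information has the same value at all times, while here its value decays as the encoder learns the source. Our converse borrows two devices from the fixed-delay arguments of Pinsker [7] and Sahai [8], [9]: revealing the past to the decoder, and attenuating a Gaussian channel. Those arguments are tight at high rates. Our problem passes through all rates, so we combine them with the list argument behind the straight-line bound of Shannon, Gallager and Berlekamp [10].

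Sec. II reviews the background and Sec. III defines the problem. The results are stated in Sec. IV, discussed in Sec. V and proved in Sec. VI. Sec. VII concludes.

## II. Background Review

Logarithms are natural, and a binary string $c$ has length $l(c)=|c|\ln2$ nats. The alphabet $\mathcal A$ has $k=d+1\ge2$ letters. We fix $\gamma\in(0,1)$ and let $\Theta$ be the set of distributions $\theta$ with $\theta_a\ge\gamma/k$ for all $a$. The memoryless source with parameter $\theta$ is $\mu_\theta$, and $H_n(\theta)$ is the entropy of $n$ of its symbols. We write $\hat z$ for the type of a string $z$, and $z\preceq z'$ if $z$ is a prefix of $z'$.

Let $Q$ be the Krichevsky-Trofimov distribution [11], the mixture of all memoryless sources under Jeffreys' prior. For fixed $k$ and $\ell\to\infty$, uniformly on $\Theta$ [12],

$$\mathbf E\ln\frac{\mu_\theta(X^\ell)}{Q(X^\ell)}=\rho(\ell)+o(1),\qquad \rho(\ell)=\frac d2\ln\frac{\ell}{2\pi e}+\kappa. \tag{1}$$

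Here $\kappa=O(k\ln k)$ is the logarithm of the normalizing constant of that prior. We set $\rho(0)=0$.

The infinite-bandwidth Gaussian channel of capacity $C$ has reliability function [13], [14]

$$\mathcal E(C,R)=\begin{cases}C/2-R,&0\le R\le C/4,\\ (\sqrt C-\sqrt R)^2,&C/4\le R\le C.\end{cases}$$

We use only the formula. Let $\Gamma(C,\alpha)$ be the least $R\ge0$ with $\mathcal E(C,R)\le\alpha$, and put

$$\Psi(C,\alpha)=C-\Gamma(C,\alpha)=\begin{cases}2\sqrt{C\alpha}-\alpha,&C\ge4\alpha,\\ C/2+\alpha,&2\alpha\le C\le4\alpha,\\ C,&C\le2\alpha.\end{cases}$$

All three functions are homogeneous of degree one. The function $\mathcal E$ is 1-Lipschitz in each argument, and $\Gamma$ and $\Psi$ are 1-Lipschitz in $C$. Finally, $\Psi$ is nondecreasing in each argument and $\Psi\le2\sqrt{C\alpha}$.

## III. Problem Setup

Two sources share an unknown $\theta\in\Theta$ and independently produce $Y^m$ and $X^n$. We allow $m=\infty$, in which case the memory determines $\theta$. Following [2], we compare three strategies.

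- **UComp** uses no memory.
- **UCompM** has $y^m$ at both the encoder and the decoder.
- **DUCompM** has $y^m$ at the decoder only.

As in [4], delay is counted in source symbols, and the decoder sees the bits but not their times of emission.

**Definition 1.** A *sequential DUCompM code* consists of maps $c_t:\mathcal A^t\to\{0,1\}^*$ for $t\le n$, with $c_t(x^t)\preceq c_{t+1}(x^{t+1})$, and a decoder $g$. The decoder maps a binary string $b$ and a memory $y^m$ to a string of at most $n$ letters. It is *monotone*: $b\preceq b'$ implies $g(b,y^m)\preceq g(b',y^m)$.

**Definition 2.** The code has *delay $\Delta$ and error probability $p_e$* if for every $\theta\in\Theta$, with probability at least $1-p_e$,

$$X^t\preceq g\big(c_{\min(t+\Delta,n)},Y^m\big)\quad\text{for all }t\le n.$$

Here $c_s$ stands for $c_s(X^s)$. The definitions for the other two strategies are analogous. The average minimax redundancy of DUCompM is

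$$\bar R^{p_e}(n,m,\Delta)=\inf\sup_{\theta\in\Theta}\big\{\mathbf E\,l(c_n)-H_n(\theta)\big\},$$

where the infimum is over these codes. We always take $\Delta\le n$ and write $L=\ln(1/p_e)$.

## IV. Performance Under a Delay Constraint: Results on the Average Minimax Redundancy

We consider two regimes.

- **(A)** The alphabet is fixed, $n\ge2$, and $K\ln n\le L\le\min(m,\Delta)/K$ for a sufficiently large constant $K=K(k,\gamma)$.
- **(B)** $k\to\infty$, while $m,\Delta\ge k^{15}$, $\ln n=o(L)$ and $L=o(d)$.

The first statement is a benchmark and is essentially known (cf. [4]).

**Proposition 1.** *In either regime, with delay $\Delta$ and error probability $p_e$, UComp attains redundancy $\rho(n)+O(1)$ and UCompM attains $\frac d2\ln(1+\frac nm)+O(1)$.*

For DUCompM on a fixed alphabet, the delay caps the useful length of the memory.

**Theorem 2.** *In regime (A),*

$$\bar R^{p_e}(n,m,\Delta)=\frac d2\ln\frac{nL}{\min(m,\Delta)}+O(1),$$

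*where the constant depends only on $k$ and $\gamma$.*

Our main result treats large alphabets.

**Theorem 3.** *In regime (B),*

$$\bar R^{p_e}(n,m,\Delta)=\frac d2\ln\Big(1+\frac nm\Big)+\mathcal F+o(d),$$

*where the penalty is*

$$\mathcal F=\int_0^n\Psi\Big(C_m(t),\frac L\Delta\Big)\,dt,\qquad C_m(t)=\frac d2\Big(\frac1t-\frac1{t+m}\Big).$$

Integrating with $C_\infty(t)=d/(2t)$ gives a closed form.

**Corollary 4.** *In regime (B), let $u=2nL/(d\Delta)$. Then $\bar R^{p_e}(n,\infty,\Delta)=\frac d2\Phi(u)+o(d)$, where*

$$\Phi(u)=\begin{cases}4\sqrt u-u,&u\le\frac14,\\ \frac32+u+\frac12\ln(4u),&\frac14\le u\le\frac12,\\ 2+\frac32\ln2+\ln u,&u\ge\frac12.\end{cases}$$

## V. Discussion on the Results

Up to vanishing terms, the upper bound stated in [2] for block codes is

$$\frac d2\ln\Big(1+\frac nm\Big)+\frac d2\ln\Big(1+\frac{2L}d\Big).$$

At $\Delta=n$, both theorems agree with it to their stated precision. Our proofs do not rely on it.

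In regime (A), the optimal redundancy is reached, up to $O(1)$, by using the memory on the first $\Delta$ symbols and then discarding it. The reason is that a decoder of delay $\Delta$ can manufacture its own memory. Once it holds $\Delta$ symbols, it knows $\theta$ well enough to simulate $y^m$, decode further, improve its estimate and repeat.

Theorem 3 can be read as follows. At time $t$, the memory carries about $C_m(t)$ nats about each new symbol. The normalized type of the next $\Delta$ symbols acts as the input of a weak, high-dimensional Gaussian channel whose output is the type of the memory. Whatever the encoder omits must cross this channel with error exponent $L/\Delta$. Hence only $\Gamma(C_m(t),L/\Delta)$ nats per symbol can be saved. The saving vanishes once $C_m(t)\le2L/\Delta$, which happens by time $d\Delta/(4L)$ for every $m$.

Corollary 4 has two consequences in regime (B). First, an infinite decoder memory is as good as a shared one, up to $o(d)$, exactly when $\Delta\gg nL/d$. Second, on streams longer than $d\Delta/(4L)$ the redundancy is $\frac d2\ln(n/m_{\rm eff})+o(d)$, where

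$$m_{\rm eff}=\frac{d\Delta}{2^{5/2}e^2L}\approx\frac{d\Delta}{41.8\,L}.$$

On very long streams, therefore, perfect knowledge of the source at the decoder is worth $m_{\rm eff}$ symbols of shared memory.

## VI. Technical Analysis

### A. Proof of Proposition 1

The next lemma is the forbidden-point argument of [4], applied to $Q$.

**Lemma 1.** *Let $z$ be a string of length at most $n^2$ known at both ends. The arithmetic code for $Q(\cdot|z)$ encodes a string $w$ of at most $n$ source symbols in at most $-\ln Q(w|z)+2$ nats. It violates delay $\Delta$ with probability $O(n\Delta\ln(n+k))\,e^{-\gamma\Delta/2}$.*

*Proof.* The length bound is standard. Let $I$ be the current interval. Each continuation of length $\Delta$ has a subinterval of length at least $\beta|I|$, where $\beta=(4n^2+k)^{-\Delta}$.

There are $O(\ln(1/\beta))$ maximal dyadic subintervals of $I$ of length at least $\beta|I|/2$. They cover $I$ except for two end pieces shorter than $\beta|I|$. The current string is decoded on time whenever the continuation's interval lies inside one of them. So only $O(\ln(1/\beta))$ continuations cause a violation, and each has probability at most $(1-\gamma/2)^\Delta$. Sum over time. ∎

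Take $z$ empty for UComp, and take the first $\min(m,n^2)$ memorized symbols for UCompM. The proposition follows from (1), which is extended to regime (B) after (5) below.

### B. Proof of Theorem 2

Let $M=\min(m,\Delta)$.

*Upper bound.* At time $\Delta$, send $d$ of the letter counts of $x^\Delta$ modulo $W=\lfloor4\Delta\sqrt{L/M}\rfloor+1$, followed by the index of $x^\Delta$ in its type class. This is a rectangular version of the scheme in [2]. By Hoeffding's inequality, the types of $x^\Delta$ and $y^M$ differ by at most $2\sqrt{L/M}$ in each coordinate, except with probability $4ke^{-2L}$. The decoder then recovers the counts, and hence $x^\Delta$. Encode the rest by Lemma 1 with $z=x^\Delta$. For large $K$ the total error probability is at most $p_e$.

Every type has probability $O(\Delta^{-d/2})$, so the index has expected length at most $H_\Delta(\theta)-\frac d2\ln\Delta+O(1)$. By (1), the redundancy is at most

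$$d\ln W-\frac d2\ln\Delta+\frac d2\ln\frac n\Delta+O(1)=\frac d2\ln\frac{nL}M+O(1).$$

*Lower bound.* Put $r_t=\sqrt{\gamma L/(6k^2t)}$. If two points of $\Theta$ are within $r_t$ in the maximum norm, their $\chi^2$-divergence in either order is at most $L/(6t)$. The Cauchy-Schwarz inequality therefore gives:

(∗) If the law of at most $3t$ independent symbols is changed from one such point to the other, an event of probability at most $e^{-L}$ gets probability at most $e^{-L/4}$.

Let $\mathcal N_t$ be a maximal $(r_t/3)$-separated subset of $\Theta$. Draw $\theta$ uniformly from $\Theta$, and let $V$ be the nearest point of $\mathcal N_M$. Then $H(V)\le\frac d2\ln(M/L)+O(1)$. For every net point $\lambda$, draw an independent artificial memory $\tilde Y_\lambda$ of length $m$ from $\mu_\lambda$. We recover $X^n$ from $c_n$, $V$ and these artificial memories.

If $M=m$, use $g(c_n,\tilde Y_V)$ and apply (∗) to the memory.

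Otherwise $M=\Delta$. First read $X^\Delta$ from $g(c_n,\tilde Y_V)$. By monotonicity, this succeeds whenever $X^\Delta\preceq g(c_{\min(2\Delta,n)},\tilde Y_V)$. That event involves at most $2\Delta$ source symbols, so (∗) applies.

Next, given $X^t$ with $t=2^j\Delta$, let $\lambda\in\mathcal N_t$ be nearest to its type, and read $X^{\min(2t,n)}$ from $g(c_n,\tilde Y_\lambda)$. Except with probability $2ke^{-2tr_t^2/9}$, the point $\lambda$ is one of the $O(1)$ net points within $r_t$ of $\theta$. For each of those points, a failure implies a missed deadline that involves at most $2t+\Delta\le3t$ source symbols, so (∗) applies again. In total, the procedure fails with probability $O(\ln n)e^{-\Omega(L)}=O(1/n)$.

Fix $V$ and the artificial memories, and let $\mathcal S$ be the set of sequences on which every stage succeeds. If $x,x'\in\mathcal S$ and $c_n(x)\preceq c_n(x')$, then monotonicity and induction on the stages give $x=x'$. Thus Kraft's inequality holds on $\mathcal S$. Gibbs' inequality for the sub-probability $\frac12e^{-l(c_n(x))}\mathbf 1_{\mathcal S}(x)+\frac12k^{-n}$ now gives $H(X^n|V)\le\mathbf E\,l(c_n)+O(1)$.

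The redundancy is therefore at least $I(\theta;X^n)-H(V)-O(1)$. The type estimates each coordinate of $\theta$ with mean squared error at most $1/n$. The Gaussian maximum-entropy bound then gives $I(\theta;X^n)\ge\frac d2\ln n-O(1)$. ∎

### C. Preliminaries for the Proof of Theorem 3

Put $\alpha=L/\Delta$ and $t_*=d/\alpha$, so that $\Delta=o(t_*)$. Fix $\eta\in(0,\frac12)$. We first let $k\to\infty$ and then let $\eta\to0$. Implied constants may depend on $\gamma$ and $\eta$ unless called absolute, and all estimates are uniform in time and in $\theta$. A quantity is *negligible* if it is $e^{-\Omega(k)}$. It is then smaller than $e^{-2L}$ and than any fixed power of $1/n$.

We have $C_m(t)=O(\alpha)$ for $t\ge\eta t_*$, and $C_m(t)\le\alpha/2$ for $t\ge t_*$. Replacing $\alpha$ by $(1\pm\eta)\alpha$ changes $\Psi$ by at most $\eta\Psi$, and not at all after $t_*$. Since $\Psi(C_m(t),\alpha)\le\sqrt{2d\alpha/t}$, every $s_0\le\min(n,2\eta t_*)$ satisfies

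$$\Big|\int_{s_0}^n\Psi\big(C_m(t),(1\pm\eta)\alpha\big)\,dt-\mathcal F\Big|\le7\sqrt\eta\,d. \tag{2}$$

For a positive distribution $q$, give the space $\{v\in\mathbb R^k:\sum_av_a=0\}$ the inner product $\langle v,v'\rangle_q=\sum_av_av'_a/q_a$. The letter $G$, with or without subscripts, denotes standard Gaussian vectors in this $d$-dimensional space. A *dither* $\zeta$ is an independent vector of the space whose first $d$ coordinates are independent and uniform on $[-\frac12,\frac12)$. Rounding recovers a count vector $N$ from $N+\zeta$.

Call two laws *equivalent* if each gives every event at most a constant times the probability given by the other, plus a negligible amount. Equivalence is preserved by Markov kernels and by products with boundedly many factors. The next lemma is a routine local limit theorem (cf. [15]).

**Lemma 2.** *Let $q\in\Theta$ and $\ell,\tau\ge k^{12}$.*

*(a) Suppose $\max_a|\theta_a/q_a-1|\le k^{-4}$, and let $N$ be the count vector of $\ell$ symbols from $\mu_\theta$. Then $N+\zeta$ is equivalent to $\ell\theta+\sqrt\ell\,G$.*

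*(b) A Dirichlet vector $\theta$ with parameter $\tau q$ is equivalent to $q+G/\sqrt\tau$. It satisfies the hypothesis of (a) except with negligible probability.*

*Proof.* Put $z_a=(N_a+\zeta_a-\ell\theta_a)/\sqrt{\ell q_a}$ in (a), and $z_a=(\theta_a-q_a)\sqrt{\tau/q_a}$ in (b). Call $z$ *typical* if $\max_a|z_a|\le k$.

Atypical values have negligible probability under the Gaussian law. The same holds in (a) by Bernstein's inequality. In (b), the coordinate $\theta_a$ is the limit of its posterior means. These form a martingale whose $j$th increment is at most $1/(\tau+j)$, so Azuma's inequality gives

$$\Pr\{|\theta_a-q_a|>x\}\le2e^{-\tau x^2/2}. \tag{3}$$

This suffices, and typicality implies the last claim of (b).

On the typical set, apply Stirling's formula in (a), and expand $\sum_a(\tau q_a-1)\ln\theta_a$ in (b). In both cases the log-density equals

$$\text{const}-\tfrac12\sum_az_a^2+O(1/k).$$

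Indeed, the Taylor remainders and the dither contribute $O(k^{9/2}/k^{6})$, and replacing $\theta_a$ by $q_a$ in the quadratic term of (a) contributes $O(k^3k^{-4})$. The two laws being compared both give the typical set mass $1-o(1)$, so their density ratio on it is $1+o(1)$. ∎

We need two further facts. A $\chi^2_d$ variable differs from $d$ by more than $2\sqrt{dx}+2x$ with probability at most $2e^{-x}$ [16]. By polarization, independent $G_1,G_2$ therefore satisfy

$$\big|\|G_i\|^2-d\big|\le3\sqrt{dL},\qquad|\langle G_1,G_2\rangle|\le3\sqrt{dL}, \tag{4}$$

except with probability $O(e^{-2L})$.

Next, for a string $z$ of length $\ell\in[k^{12},2n^2]$, let $\chi(z)=\ell\|\hat z-\theta\|_\theta^2$. On the typical set with $q=\theta$, Stirling's formula gives

$$\ln\frac{\mu_\theta(z)}{Q(z)}=\rho(\ell)-\tfrac12\big(\chi(z)-d\big)+o(1). \tag{5}$$

We have $\mathbf E\chi=d$, and both sides are bounded by a power of $n$. So (1) holds for these lengths. With the convention $\chi=d$, equation (5) also holds for the empty string.

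### D. Proof of the Lower Bound in Theorem 3

We first show that a very reliable decoder can be turned into a list decoder for a weaker channel.

**Lemma 3.** *Let $(\xi,F,U)$ be jointly distributed, with $\xi\in\mathbb R^d$ and $F,U$ finitely valued. Let $D>0$. For $A\ge0$, write $O_A=\sqrt{2A/D}\,\xi+G$, with $G$ independent of $(\xi,F,U)$. Suppose that $\Pr\{\|\xi\|^2>D\}\le e^{-L}$, and that a possibly randomized decoder recovers $F$ from $(U,O_A)$ with error probability at most $e^{-L+o(L)}$. Let $A_0\le A_1\le A$ satisfy*

$$(\sqrt{A_1}-\sqrt{A_0})^2+\tfrac12(A-A_1)\le(1-\nu)L \tag{6}$$

*for a fixed $\nu\in(0,1)$. Then a list of $B=\lceil10/\nu\rceil$ values computed from $(U,O_{A_0})$ contains $F$, except with probability $e^{-\Omega(L)}$. If $A_1=A$, the original decoder's single output will do.*

*Proof.* Let $A_2=A-A_1$ and $a=(\sqrt{A_1}-\sqrt{A_0})^2$.

*Step 1: from $A$ to $A_1$.* If $A_1=A$, keep the original decoder, for which (7) below already holds. Otherwise take observations $O_{A_1}$ and $O_{A_2}$ with independent noises. A linear combination of them is a copy of $O_A$, so the given decoder can be run on the pair.

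Condition on $(U,O_{A_1})$. Let $\pi$ be the conditional law of $(\xi,F)$ restricted to $\|\xi\|^2\le D$. List the $B$ values of $F$ with the greatest $\pi$-mass, and let $\varepsilon$ be the mass left out. If $\varepsilon>0$, scale each listed value down to the mass of the $B$th. This gives a measure $\pi'\le\pi$ of mass at least $\varepsilon$ in which no value of $F$ has a share above $1/B$.

Draw $(\xi,F)$ and $(\xi',F')$ independently from the normalized $\pi'$. Then $\mathbf E\|\xi-\xi'\|^2\le2D$ and $\Pr\{F=F'\}\le1/B$. By Markov's inequality, with probability at least $1/B$ we have both

$$F\ne F'\quad\text{and}\quad\|\xi-\xi'\|^2\le\frac{2D}{1-2/B}.$$

For such a pair, the two means of $O_{A_2}$ are at distance at most $2x$, where $x^2=A_2/(1-2/B)$. The average of the decoder's two error probabilities is then at least the standard normal tail at $x$. Since $A_2\le2L$, this tail is at least $e^{-A_2/2-\nu L/4-o(L)}$.

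The conditional error probability of the decoder is thus at least $\varepsilon/B$ times that quantity. Averaging over $(U,O_{A_1})$ and using (6), we get

$$\Pr\{\|\xi\|^2\le D,\ F\text{ not listed}\}\le e^{-a-3\nu L/4+o(L)}. \tag{7}$$

*Step 2: from $A_1$ to $A_0$.* Feed $O_{A_0}$ to the same list decoder. Fix $(\xi,F,U)$ with $\|\xi\|^2\le D$. Under the law of $O_{A_0}$, the log-likelihood ratio against $O_{A_1}$ is Gaussian with some mean $a'\le a\le L$ and variance $2a'$. It exceeds $a+\nu L/2$ with probability at most $e^{-\nu^2L/16}$. By (7), the list fails with probability at most

$$e^{-L}+e^{-\nu^2L/16}+e^{-\nu L/4+o(L)}.\qquad∎$$

Now fix a code of delay $\Delta$ and error probability $p_e$. Comparing with uncoded transmission, we may assume that $\mathbf E\,l(c_n)=O(n\ln k)$ on $\Theta$.

Let $\tau_0=k^{12}$. Draw $\theta$ from the Dirichlet law with all parameters $\tau_0/k$, conditioned on $\Theta$. Each length $|c_t|$ then has entropy $O(\ln n)$. By (3), the conditioning has a negligible effect in total variation. Its effect on every conditional entropy of a segment of $X^n$ is therefore negligible too. We evaluate probabilities and such entropies under the unconditioned prior.

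Given $x^t$, the posterior is Dirichlet with parameter $\tau q$, where $\tau=t+\tau_0$ and $q$ is the posterior mean. The digamma function $\psi$ satisfies $\psi(x+1)-\ln x=\frac1{2x}+O(x^{-2})$. Hence

$$i(t):=I(\theta;X_{t+1}|X^t)=\mathbf E\sum_aq_a\big[\psi(\tau q_a+1)-\psi(\tau+1)-\ln q_a\big]=\frac d{2\tau}+O\Big(\frac{k^2}{\tau\tau_0}\Big).$$

If $Z$ is a further sample of length $m'$ from the same source, then

$$I(X_{t+1};Z|X^t)=i(t)-i(t+m')=C_{m'}(t+\tau_0)+O\Big(\frac{k^2}{\tau\tau_0}\Big). \tag{8}$$

The error terms sum to $o(1)$ over $t<n$.

The next lemma says that the code can be decoded, up to a short list, with a shorter memory.

**Lemma 4.** *Let $s\ge\eta t_*$, $k^{12}\le b=o(\Delta)$ and $s+b\le n$. Put $F=X_{s+1}^{s+b}$, $T=\min(b+\Delta,n-s)$ and $U=c_{s+T}$.*

*(a) Let $Z$ be a further sample of finite length $m'\in[k^{12},m]$, where $C_{m'}(s)\ge\Gamma(C_m(s),(1-\eta)\alpha)-o(\alpha)$. Then $H(F|X^s,U,Z)=O(1)$.*

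*(b) If $s\ge t_*$, a randomized rule recovers $F$ from $(X^s,c_n)$ with error probability $O(n^{-3})$.*

*Proof.* By Markov's and Azuma's inequalities, outside an event of probability $O(n^{-3})$ the past $x^s$ has $q\in\Theta$ and conditional error probability at most $n^3e^{-L}$. Fix such a past.

By Lemma 2, we may pass to the following equivalent model. The parameter is $\theta=q+G_0/\sqrt\tau$. Each of the three samples (the next $T$ symbols, $Y^m$ and $Z$) is a uniformly random ordering of the rounded counts $\ell\theta+\sqrt\ell\,G_j$. Here $\ell$ is the length of the sample, and $G_0,\dots,G_3$ are independent. An infinite memory is generated from $\theta$. Invalid parameters or counts have negligible probability and are treated arbitrarily.

For each sample, normalize $G_0/\sqrt\tau+G_j/\sqrt\ell$ to a standard Gaussian vector. Let $\xi$ be the vector of the next $T$ symbols. The vector of another sample, of length $\ell$, equals $r\xi+\sqrt{1-r^2}\,G$, where

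$$r^2=\frac T{\tau+T}\cdot\frac\ell{\tau+\ell}$$

and $G$ is independent of $(\xi,F,U)$. Take $D=d+3\sqrt{dL}$. After rescaling, that vector is $O_{A(\ell)}$, with

$$A(\ell)=\frac D2\cdot\frac{T\ell}{\tau(\tau+T+\ell)}=(1+o(1))\,T\,C_\ell(s).$$

The code's decoder recovers $F$ from $(U,O_{A(m)})$ with error probability at most $e^{-L+o(L)}$.

For (a), take $A=A(m)$, $A_0=A(m')$ and $A_1=\min(A,4A_0)$. The left side of (6) equals $\mathcal E(A,A_0)$, which is at most $(1-\eta)L+o(L)$. So Lemma 3 applies with $\nu=\eta/2$. Back in the true model, we obtain a list of bounded size from $X^s$, $U$ and the dithered counts of $Z$. It misses $F$ with probability $O(n^{-3})$, and Fano's inequality gives the claim.

For (b), we have $A(m)\le(\frac12+o(1))L$. Take $A_1=A=A(m)$ and $A_0=0$. Lemma 3 shows that $F$ can be read from $g(U,\tilde Y)$, where $\tilde Y$ is built from $x^s$ and independent noise. By monotonicity, it can also be read from $g(c_n,\tilde Y)$. ∎

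It remains to add up the savings. Since $H(c_n)\le\mathbf E\,l(c_n)+H(|c_n|)$, the redundancy of the code is at least

$$I(\theta;X^n)-H(X^n|c_n)-O(\ln n). \tag{9}$$

The formula for $i(t)$ gives

$$I(\theta;X^n)=\frac d2\ln\Big(1+\frac nm\Big)+\sum_{t<n}C_m(t+\tau_0)+o(d). \tag{10}$$

For $s<s'$, put $s^+=\min(s'+\Delta,n)$. The string $c_{s^+}$ is a function of $X^{s^+}$. It is also determined by $c_n$ and the length $|c_{s^+}|$. So for any further sample $Z$,

$$H(X_{s+1}^{s'}|X^s,c_n)\le I(X_{s+1}^{s^+};Z|X^s)+H(X_{s+1}^{s'}|X^s,c_{s^+},Z)+O(\ln n). \tag{11}$$

Let $s_0=n$ if $n\le2\eta t_*$, and $s_0=\lceil\eta t_*\rceil$ otherwise. Let $s_1=n$ if $n\le2t_*$, and $s_1=\lceil t_*\rceil$ otherwise. Choose integers $J\to\infty$ so slowly that $J\ln n=o(L)$ and $JL=o(d)$. Cut $(s_0,s_1]$ into *epochs* of length between $J\Delta$ and $2J\Delta$. Cut the epochs and $(s_1,n]$ into *pieces* of length between $\Delta/J$ and $3\Delta/J$. We bound $H(X^n|c_n)$ by the chain rule.

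*Up to $s_0$.* Use (11) with $Z=Y^m$, together with Fano's inequality and (8). This gives

$$H(X^{s_0}|c_n)\le\sum_{t<s_0}C_m(t+\tau_0)+O(L).$$

*From $s_0$ to $s_1$.* For an epoch $(s,s']$, let $R=\Gamma(C_m(s),(1-\eta)\alpha)$. Let $m'$ be the least integer with $m'\ge k^{12}$ and $C_{m'}(s)\ge R$. Then $m'\le m$. Also $C_{m'}(s)=R+o(\alpha)$, because one extra symbol raises $C_{m'}(s)$ by at most $d/(2s^2)$.

Both $C_m$ and $C_{m'}$ vary by $o(\alpha)$ over the epoch, so Lemma 4(a) applies to each of its pieces. The string $U$ of a piece is a prefix of $c_{s^+}$ whose length has entropy $O(\ln n)$. Thus the second term of (11) is $O(\ln n)$ per piece. There are $O(Jd/L)$ pieces before $s_1$, so these terms total $o(d)$.

By (8), the first term of (11) is at most $(s'-s)(R+o(\alpha))$. Since $\alpha s_1\le2d$, the epochs contribute at most

$$\int_{s_0}^{s_1}\Gamma\big(C_m(t),(1-\eta)\alpha\big)\,dt+o(d).$$

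*After $s_1$.* Apply Lemma 4(b) to the pieces in turn. Fano's inequality gives $H(X^n|X^{s_1},c_n)=O(1)$. Note that $\Gamma(C_m(t),(1-\eta)\alpha)=0$ on this range.

Substituting these bounds and (10) into (9), the redundancy is at least

$$\frac d2\ln\Big(1+\frac nm\Big)+\int_{s_0}^n\Psi\big(C_m(t),(1-\eta)\alpha\big)\,dt-o(d).$$

Apply (2) and let $\eta\to0$. ∎

### E. Proof of the Upper Bound in Theorem 3

We may assume $m\le n^2$, since discarding the rest of the memory changes the claimed formula by $o(1)$. Put $\alpha'=(1+\eta)\alpha$. Divide the sequence into $\lceil n/\Delta\rceil$ blocks of nearly equal lengths $T\in[\Delta/3,\Delta]$. If $n\ge\eta t_*$, then $T=(1-o(1))\Delta$.

A block that follows $x^t$ is *early* if $t<\eta t_*$. It is *middle* if $t\ge\eta t_*$ and $C_m(t)>2\alpha'$. The other blocks form a final segment, which is encoded by Lemma 1 with the whole past as $z$.

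Each early or middle block $w$ has a coding distribution $\tilde Q$ and a *discount* $\delta=O(d\ln n)$, both specified below. Attach an independent random binary sequence to every source string. At the end of the block, send the first

$$\Big\lceil\big(-\ln\tilde Q(w)-\delta\big)^+/\ln2\Big\rceil$$

bits attached to $x^tw$, preceded by their number. The decoder decodes the block at once, so the delay constraint is met. Given a correctly decoded past, any $w'\ne w$ produces the same message with probability at most $e^\delta\tilde Q(w')$.

The event $-\ln\tilde Q(w)<\delta$ has probability at most $e^\delta(1-\gamma/2)^T$, which is negligible. The expected message length is therefore $\mathbf E[-\ln\tilde Q(w)]-\delta+O(\ln n)$. There are $O(d/L)$ early and middle blocks, so the $O(\ln n)$ terms total $o(d)$.

*Early blocks.* Take $\tilde Q=Q(\cdot|x^t)$, and define

$$\imath(w)=\ln\frac{Q(w|y^mx^t)}{Q(w|x^t)},\qquad I_t=\rho(t+T)-\rho(t)-\rho(m+t+T)+\rho(m+t).$$

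By (5), outside a negligible event,

$$\imath(w)=I_t-\tfrac12\big[\chi(x^tw)-\chi(x^t)\big]+\tfrac12\big[\chi(y^mx^tw)-\chi(y^mx^t)\big]+o(1).$$

Pass to the Gaussian model of Lemma 2(a) with $q=\theta$. The dither changes typical values of $\chi$ by $o(1)$. If $z$ has length $\ell>0$, then $\chi(zw)-\chi(z)$ becomes a difference of squared norms of two standard Gaussian vectors with correlation $\sqrt{\ell/(\ell+T)}$. Its law is that of $2\sqrt{T/(\ell+T)}\,\langle G_1,G_2\rangle$. If $z$ is empty, the difference becomes $\|G\|^2-d$. By (4), except with probability $O(e^{-2L})$,

$$\imath(w)\ge\delta+2L,\qquad\text{where}\quad\delta:=I_t-7\sqrt{\frac{dLT}{t+T}}-2L.$$

Among the blocks consistent with the message, the decoder selects one with the largest $\imath$. A wrong consistent block reaches the level $\delta+2L$ with probability at most

$$\sum_{w':\,\imath(w')\ge\delta+2L}e^\delta Q(w'|x^t)\le e^{-2L}.$$

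By (1), the redundancy of the block is

$$\rho(m+t+T)-\rho(m+t)+7\sqrt{\frac{dLT}{t+T}}+2L+O(\ln n).$$

There are at most $3\eta d/L+1$ early blocks, ending at some $s_0\le2\eta t_*$. Their total redundancy is at most $\frac d2\ln(1+s_0/m)+K_0\sqrt\eta\,d+o(d)$, with $K_0$ absolute.

*Middle blocks.* Let $q=Q(\cdot|x^t)$ be the one-letter predictive distribution. Put $C=C_m(t)$ and $R=\Gamma(C,\alpha')$, and take $\tilde Q=\mu_q$ and $\delta=TR$. With $v=\hat y-q$, define the score

$$f(a)=\frac{v_a}{q_a\|v\|_q}.$$

The decoder selects a consistent block that maximizes $\varphi(w)=\sum_if(w_i)$.

By Lemma 2(a) and (4), except with probability $O(e^{-2L})$ the past and the memory satisfy $\max_a|q_a/\theta_a-1|\le k^{-4}$ and

$$\|\theta-q\|_q^2\sim\frac dt,\qquad\|\hat y-\theta\|_q^2\sim\frac dm,\qquad\langle\theta-q,\hat y-\theta\rangle_q=o\Big(\frac d{\sqrt{tm}}\Big).$$

Fix such a past and memory. Then $\mathbf E_qf=0$, $\mathbf E_qf^2=1$, $\mathbf E_\theta f^2=1+o(1)$ and $|f|=O(\sqrt k)$. Since $C$, $d/t$ and $\alpha$ have the same order,

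$$\mathbf E_\theta f=\frac{\langle\theta-q,v\rangle_q}{\|v\|_q}=(1+o(1))\sqrt{2C}.$$

We use Gallager's bounding method [13]. Let $\lambda=\min(1,\sqrt{C/R}-1)$ and $\beta=\sqrt{2C}/(1+\lambda)$. Then $\beta|f|=o(1)$, so the one-letter moment generating functions can be expanded to second order. The error probability is at most

$$\begin{aligned}\mathbf E_\theta\Big[\sum_{w'}e^\delta\mu_q(w')e^{\beta(\varphi(w')-\varphi(w))}\Big]^\lambda&\le\exp\Big\{T\lambda\Big(R+\frac{(1+\lambda)\beta^2}2-\beta\sqrt{2C}\Big)+o(L)\Big\}\\&=e^{-T\mathcal E(C,R)+o(L)}=e^{-(1+\eta)L+o(L)}.\end{aligned}$$

A Taylor expansion on the typical set, together with $\mathbf E\chi(X^t)=d$, shows that the expected relative entropy of $\theta$ with respect to $q$ is $(1+o(1))d/(2t)$. The redundancy per symbol of the block is therefore

$$\frac d{2t}-R+o(\alpha)=\frac d{2(t+m)}+\Psi(C,\alpha')+o(\alpha).$$

Middle blocks end before $t_*$, so the $o(\alpha)$ terms total $o(d)$.

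*Final segment.* If it starts after time $s_2$, its redundancy is $\frac d2\ln(n/s_2)+O(1)$ by (1). On this range $\Psi(C_m(t),\alpha')=C_m(t)$.

Adding the three parts, the redundancy is at most

$$\frac d2\ln\Big(1+\frac nm\Big)+\int_{s_0}^n\Psi\big(C_m(t),\alpha'\big)\,dt+K_0\sqrt\eta\,d+o(d). \tag{12}$$

The lengths do not depend on the random bits. Averaged over those bits, the error probability is at most $ne^{-(1+\eta/2)L}\le p_e/8$ for every $\theta$.

*A deterministic code.* We adapt Newman's argument [17], taking the seed from the source. Fix a set of $\lfloor k/2\rfloor$ letters. The *seed* records which of the first $\lceil12L/\gamma\rceil$ symbols belong to this set. It is sent just before the first message, at a cost of $O(L)=o(d)$. Every seed value has probability at most $e^{-4L}$.

Use an independent family of random bits for each seed value. For fixed $\theta$, the error probability is then a sum of independent terms, one per seed value, each bounded by the probability of that value. By Hoeffding's inequality, it exceeds $p_e/4$ with probability at most $\exp(-e^{2L}/32)$.

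Choose a net of $e^{O(k\ln n)}$ points of $\Theta$ such that every $\theta\in\Theta$ has a net point $\theta'$ with $\theta_a\le(1+\frac1{n+m})\theta'_a$ for all $a$. Since $k\ln n=e^{o(L)}$, some choice of the bits has error probability at most $p_e/4$ on the whole net. Its error probability on $\Theta$ is at most $e\,p_e/4<p_e$. Apply (2) to (12) and let $\eta\to0$. ∎

## VII. Conclusion

We studied universal compression with decoder-only memory under a delay constraint, for memoryless sources whose letter probabilities are bounded below. We found the average minimax redundancy to within $O(1)$ in the fixed-alphabet regime (A), and to within $o(d)$ in the large-alphabet regime (B). In both regimes, a delay constraint that is harmless for a shared memory limits what a decoder-only memory can save. In regime (B), the saving per symbol is the inverse of a Gaussian reliability function, and it ends by time $d\Delta/(4\ln(1/p_e))$. The exponent 15 in (B) was not optimized, and our decoders in that regime use exhaustive search. We have not treated Markov sources, or growing alphabets with $L$ comparable to $d$.
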